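# Efficient and optimal quantum decoding beyond trees: cut-set codes on pure-state channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piveteau and Renes showed that belief propagation with quantum messages (BPQM) efficiently approximates the optimal decoder for binary linear codes with tree Tanner graphs on pure-state channels. They later extended this to codes with small trellises. Here we give efficient optimal decoders for codes that need not be tree-like. We work throughout with memoryless binary-input pure-state channels and a uniformly random codeword of length $n$.

Our main result covers the cut-set code of every graph, meaning every code in which each codeword bit is a sum of at most two message bits. For all channel parameters, a circuit of size $\operatorname{poly}(n,1/\epsilon)$ reproduces the optimal measurement with error $\epsilon$. With the recent approximation scheme for counting perfect matchings, the size becomes $\operatorname{poly}(n,\log\frac1\epsilon)$. Both bounds persist for codes given as a tree of cut-set codes joined by $O(\log n)$-bit interfaces, a class that includes the earlier families. For tree codes we also reduce the circuit size to $n\operatorname{polylog}(n/\epsilon)$ and the depth to $\operatorname{polylog}(n/\epsilon)$. Finally, unless $\mathsf{NP}\subseteq\mathsf{BQP}$, the $\operatorname{poly}(n,\log\frac1\epsilon)$ construction extends neither to sums of three message bits nor to cycle codes.

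## 1 Introduction

When a classical codeword is sent through a channel with quantum outputs, the receiver must choose a measurement. The best one generally acts on all outputs jointly. For linear codes and pure-state channels it is known explicitly: it is the pretty-good measurement (PGM). The difficulty is to perform it with a small circuit.

Renes introduced BPQM as a decoder for codes whose Tanner graph is a tree [1], and Rengaswamy *et al.* found it to be block optimal on a five-bit example [2]. Piveteau and Renes [3] proved block optimality for every tree code. For length $n$, dimension $k$ and error $\epsilon$, their circuit has depth $O(nk(n+\log\frac1\epsilon)^3)$. In [4] they extended the result to trees of small local codes. In particular, they decode a code with an $S$-state trellis using $O(nkS^4)$ operations, counting real arithmetic at unit cost. To our knowledge, this is the most general previous result on efficient optimal decoding at arbitrary channel parameters.

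These algorithms have two limitations. They need the code to split recursively into parts that share few bits, and their cost is exponential in the number of shared bits. They also traverse the whole code once for each decoded bit.

In this paper we address both limitations. We list the results in the order in which they appear, and then outline the ideas behind them.

- We give a message-passing decoder that traverses the code only a constant number of times. For tree codes it has size $n\operatorname{polylog}(n/\epsilon)$ and depth $\operatorname{polylog}(n/\epsilon)$. For an $S$-state trellis with one bit per section it has size $nS\operatorname{polylog}(nS/\epsilon)$ (Theorem 4.1).
- Our main result is an efficient optimal decoder for the cut-set code of any graph, and for codes given as trees of such codes with interfaces of logarithmic size (Theorem 5.1). The dependence on the error is $\operatorname{poly}(1/\epsilon)$ by a direct argument, and $\operatorname{polylog}(1/\epsilon)$ using the counting algorithm of [6, 7].
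- We show that a decoder constructible in time $\operatorname{poly}(n,\log\frac1\epsilon)$ would imply $\mathsf{NP}\subseteq\mathsf{BQP}$ if it handled all generator matrices with three ones per column, or all cycle codes (Theorem 6.1).

### 1.1 Description of the decoder

Let $G$ be a generator matrix. The received state is a superposition of strings $e$, and the message affects only a sign that depends on the syndrome $s=Ge$. Our decoder computes $s$, coherently erases $e$, and measures $s$ in the conjugate basis. Erasing $e$ is the inverse of preparing a weighted superposition over a coset of the dual code. Each of our algorithms is a method for preparing these coset states.

### 1.2 Message-passing decoder

On a tree-like code, the syndrome splits into small pieces, one per node. The sum-product algorithm then supplies all the conditional probabilities needed for the coset state in a single pass. It only adds and multiplies positive numbers, so relative rounding errors accumulate additively and $O(\log(n/\epsilon))$ bits of precision suffice for tree codes.

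### 1.3 Codes with cycles

In a cut-set code, the message bits sit on the vertices of a graph and each edge transmits the sum of its endpoints. Every tree code is a cut-set code [5]. However, the cut-set code of a bounded-degree expander has no trellis with fewer than $2^{\Omega(n)}$ states, and no narrow tree-like description of any other shape.

For these codes, a coset of the dual consists of the edge sets with prescribed degree parities. We show that a rough multiplicative estimate of the weights of such cosets suffices to prepare the coset states to exponential precision. We obtain the estimates in two ways. The first is a reduction to counting perfect matchings. In the second, the receiver pretends that each vertex bit was also sent, through a channel so weak that its output is nearly $|0\rangle$. This barely changes the decoding problem, but it softens the parity constraints enough for a simple Markov chain to mix rapidly on every graph.

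### 1.4 Limits of efficient decoding

Conversely, any decoder whose success probability is exponentially close to optimal can be used to prepare coset states, and hence to find lightest words in cosets of the dual code. At this precision, two classical facts are reversed. On the binary symmetric channel, maximum-likelihood decoding is NP-hard for cut-set codes [8] and efficient for cycle codes [9]. On the pure-state channel, cut-set codes are the tractable family and cycle codes the hard one.

### 1.5 Other related work

The optimality of the PGM in this setting and its description by coset states are known [10, 11, 12], as is the agreement of bitwise and blockwise optimal decoding [4]. Bacon, Childs and van Dam implemented PGMs by preparing superpositions of solutions [13]. The link between quantum decoding and short dual codewords underlies Regev's reduction for codes [12, 14].

Our state preparation draws on sequential rotations [15], quantum sampling from counting algorithms [16], and rejection sampling [17, 18]. The recursion in Section 4.1 is the sum-product algorithm on a tree realization [19, 20]. The Markov chain analysis adapts that of Jerrum and Sinclair for the Ising model [21]; see also [22]. A related chain was recently used for classical syndrome decoding, with a mixing bound that depends on the syndrome [23].

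BPQM has also been extended to larger alphabets [24], and shown to give vanishing block error for random LDPC codes within its success region [25]. The latter result is incomparable with ours, which concerns optimality for each code in a class and at every channel parameter.

## 2 Preliminaries

### 2.1 Pure-state channels and coset states

Up to a unitary on the output, a binary-input pure-state channel has the form
$$x\mapsto\sqrt{1-p}\,|0\rangle+(-1)^x\sqrt p\,|1\rangle,\qquad p\in[0,\tfrac12].$$
In the notation of [3], $p=\sin^2(\theta/2)$. The $i$th codeword bit is sent through a channel with known parameter $p_i$.

Let $\mathcal C$ have a generator matrix $G\in\mathbb F_2^{k\times n}$ of rank $k$, with columns $g_1,\dots,g_n$. Zero columns carry no information, so we assume there are none. A uniformly random message $u$ is encoded as $G^Tu$.

Let $e\in\mathbb F_2^n$ have independent bits with $\mu_i(1)=p_i$ and $\mu_i(0)=1-p_i$. Write $\mu(e)=\prod_i\mu_i(e_i)$ and $P(s)=\Pr[Ge=s]$. The received state is
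$$|\Psi_u\rangle=\sum_{s\in\mathbb F_2^k}(-1)^{u\cdot s}\sqrt{P(s)}\,|\phi_s\rangle,\qquad|\phi_s\rangle:=\sum_{e:\,Ge=s}\sqrt{\frac{\mu(e)}{P(s)}}\,|e\rangle.\tag{1}$$
If $P(s)=0$, we let $|\phi_s\rangle$ be any $|e\rangle$ with $Ge=s$. The *coset states* $|\phi_s\rangle$ are orthonormal. On their span, the PGM measures in the basis $|f_v\rangle=2^{-k/2}\sum_s(-1)^{v\cdot s}|\phi_s\rangle$, so its outcome distribution is
$$Q(v|u)=2^{-k}\Big(\sum_s(-1)^{(u+v)\cdot s}\sqrt{P(s)}\Big)^2.\tag{2}$$

For $0<\epsilon\le\frac12$, we call a decoder *$\epsilon$-optimal* if, on every input $|\Psi_u\rangle$, it returns a codeword $G^Tv$ with $v$ distributed within total variation distance $\epsilon$ of $Q(\cdot|u)$. Lemma 3.1 justifies the name.

### 2.2 Cut-set codes and decompositions

Graphs may have parallel edges but no loops. The *cut-set code* of a graph is the row space of its vertex–edge incidence matrix, and its dual is the *cycle code*. Cut-set codes are exactly the codes having a generator matrix with at most two ones per column: a column of weight one represents an edge to an additional vertex. For an edge set $F$, let $\partial F$ be its set of odd-degree vertices. We identify sets with their indicator vectors.

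For $J\subseteq\{1,\dots,n\}$, put $V(J)=\operatorname{span}\{g_i:i\in J\}$ and
$$\lambda(J)=\dim\big(V(J)\cap V(J^c)\big)=\dim V(J)+\dim V(J^c)-k.$$
This is the number of bits shared by $J$ and its complement.

A *decomposition* of $\mathcal C$ is a rooted binary tree whose leaves are labelled by nonempty blocks that partition $\{1,\dots,n\}$. Let $E_t$ be the union of the blocks at or below node $t$. The *width* is $\max_t\lambda(E_t)$. We use two kinds of decomposition.

- In a *branch decomposition*, every block is a single bit.
- In a *graph decomposition*, the restriction of $\mathcal C$ to each block is the cut-set code of a given graph. Blocks may have any size.

A single bit is the cut-set code of one edge, so every branch decomposition is a graph decomposition.

By the cut-set bound [19], $\lambda(J)\le w$ whenever edges carrying $w$ bits separate $J$ from $J^c$ in a Forney-style graph of $\mathcal C$. Hence the message-passing graphs of [3] give branch decompositions of width at most $1$, and those of [4] give width at most the largest local blocklength. A trellis with $S\ge2$ states and one bit per section gives width at most $\log_2S$, with a leaf attached to every internal node.

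Every cut-set code has a graph decomposition of width $0$, consisting of one block. In contrast, its smallest branch decomposition width is governed by the branchwidth of the graph [26], which is $\Omega(n)$ for bounded-degree expanders.

### 2.3 Circuit conventions

Circuits consist of one- and two-qubit gates with efficiently computable entries, with no restriction on connectivity. Classical computations are performed reversibly and their workspace is uncomputed. We assume that $B$ binary digits of each $p_i$ are available in time $\operatorname{poly}(B)$.

We often rotate a qubit from $|0\rangle$ to $\sqrt{1-q}\,|0\rangle+\sqrt q\,|1\rangle$, where $q$ is computed from other registers. Operator-norm error $\eta$ requires $O(\log\frac1\eta)$ digits of $q$ and $\operatorname{polylog}(1/\eta)$ further gates. As in [3], one computes the angle and applies one controlled rotation per digit. These errors add over the circuit.

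## 3 Description and block optimality of the decoder

We begin with a formula for the success probability of an arbitrary measurement. It recovers the known optimality of the PGM, and we will use it again for the hardness result.

**Lemma 3.1.** *Let $A\in\mathbb F_2^{d\times k}$, let $\{\Lambda_y\}_{y\in\mathbb F_2^d}$ be a measurement for guessing $Au$, and set $R_c=\sum_y(-1)^{c\cdot y}\Lambda_y$. The average success probability is*
$$2^{-d}\sum_{c\in\mathbb F_2^d}\sum_{s\in\mathbb F_2^k}\sqrt{P(s)P(s+A^Tc)}\;\operatorname{Re}\langle\phi_{s+A^Tc}|R_c|\phi_s\rangle.\tag{3}$$
*It is maximized by performing the PGM and returning $Av$, in which case every matrix element in (3) equals $1$.*

*Proof.* Insert (1) and $\Lambda_y=2^{-d}\sum_c(-1)^{c\cdot y}R_c$ into $2^{-k}\sum_u\langle\Psi_u|\Lambda_{Au}|\Psi_u\rangle$. The sum over $u$ retains only pairs of syndromes that differ by $A^Tc$, which gives (3). Since $-\mathbb 1\le R_c\le\mathbb 1$, every matrix element has modulus at most $1$. For the PGM,
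$$R_c|\phi_s\rangle=\sum_v(-1)^{v\cdot A^Tc}|f_v\rangle\langle f_v|\phi_s\rangle=|\phi_{s+A^Tc}\rangle.\qquad\square$$

An $\epsilon$-optimal decoder is therefore within $\epsilon$ of the best possible success probability for the whole codeword, and simultaneously for each codeword bit. Next we show that the channel parameters may be perturbed.

**Lemma 3.2.** *A decoder that is $\epsilon$-optimal for parameters $(p_i')$ is $(\epsilon+2\eta)$-optimal for $(p_i)$, where $\eta^2=2\sum_i|p_i-p_i'|$.*

*Proof.* Let $c_i\in[0,1]$ be the overlap of the two versions of the $i$th output. Using $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$\|\Psi_u-\Psi_u'\|^2=2-2\prod_ic_i\le\sum_i(2-2c_i)\le\eta^2.$$
The decoder's output distribution thus changes by at most $\eta$.

The number $\sqrt{P(s)}$ is the norm of the projection of $|\Psi_u\rangle$ onto the strings with syndrome $s$. The reverse triangle inequality therefore gives $\|\sqrt P-\sqrt{P'}\|_2\le\eta$. Since (2) arises from a fixed measurement of $\sum_s(-1)^{u\cdot s}\sqrt{P(s)}|s\rangle$, it also changes by at most $\eta$. $\square$

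After halving $\epsilon$, we may consequently assume in Sections 4 and 5 that every $p_i$ is a positive multiple of $2^{-B}$, where $B=O(\log(n/\epsilon))$.

**Lemma 3.3.** *Let $U$ be a unitary, controlled on its first register, such that*
$$\big\|U|s\rangle|0^n\rangle|0\rangle-|s\rangle|\phi_s\rangle|0\rangle\big\|\le\epsilon\quad\text{for all }s.\tag{4}$$
*The following decoder is $\epsilon$-optimal. Place the received qubits in the second register and compute $Ge$ into the first. Apply $U^\dagger$, measure the first register in the $|\pm\rangle$ basis to obtain $v$, and return $G^Tv$.*

*Proof.* Computing the syndrome gives $\sum_s(-1)^{u\cdot s}\sqrt{P(s)}|s\rangle|\phi_s\rangle|0\rangle$. The errors made by $U^\dagger$ for different $s$ are orthogonal. The resulting state is therefore within $\epsilon$ of $\sum_s(-1)^{u\cdot s}\sqrt{P(s)}|s\rangle|0^n\rangle|0\rangle$, whose measurement distribution is (2). $\square$

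## 4 Message-passing decoder

**Theorem 4.1.** *Suppose $\mathcal C$ is given with a branch decomposition of width $w$, and put $L=w+\log(n/\epsilon)$. For all channel parameters there are $\epsilon$-optimal decoders with the following costs:*

1. *size $n4^w\operatorname{poly}(L)$, which improves to $n2^w\operatorname{poly}(L)$ if every internal node has a leaf as a child;*
2. *size $n16^w\operatorname{poly}(L)$ and depth $16^w\operatorname{poly}(L)$.*

*The circuits can be constructed classically in time $\operatorname{poly}(n,2^w,\log\frac1\epsilon)$.*

The bounds for tree codes and trellises in the introduction follow from Section 2.2. We first set up the messages. This part applies to any decomposition and any parameters, including $p_i=0$, and will be reused in Section 5.

### 4.1 Local syndromes and messages

For a node $t$, write
$$V_t=V(E_t),\qquad W_t=V(E_t)\cap V(E_t^c),\qquad G_te=\sum_{i\in E_t}e_ig_i.$$
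At a leaf, set $I_t=V_t$. At an internal node with children $l,r$, set $I_t=W_l+W_r$.

In both cases $W_t\subseteq I_t$. Indeed, write $a\in W_t$ as $a_l+a_r$ with $a_l\in V_l$ and $a_r\in V_r$. Then $a_l=a+a_r\in V(E_l^c)$, so $a_l\in W_l$, and likewise $a_r\in W_r$.

Choose $N_t$ with $I_t=W_t\oplus N_t$. We write $\tau\preceq t$ if $\tau$ is at or below $t$.

**Lemma 4.2.** *For every node, $V_t=W_t\oplus\bigoplus_{\tau\preceq t}N_\tau$. In particular, $\mathbb F_2^k=\bigoplus_\tau N_\tau$.*

*Proof.* At leaves this is the definition. At an internal node, the listed spaces span $V_t=V_l+V_r$ by induction.

To see that the sum is direct, suppose $a+\sigma+\nu_l+\nu_r=0$, where $a\in W_t$, $\sigma\in N_t$, $\nu_l\in\bigoplus_{\tau\preceq l}N_\tau$ and $\nu_r\in\bigoplus_{\tau\preceq r}N_\tau$. Write $a+\sigma=a_l+a_r$ with $a_l\in W_l$ and $a_r\in W_r$. Then
$$a_l+\nu_l=a_r+\nu_r\in V_l\cap V_r\subseteq W_l\cap W_r.$$
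The induction hypothesis gives $\nu_l=\nu_r=0$, and hence $a=\sigma=0$. Finally, $W_t=0$ at the root. $\square$

For a string $e$, define $a_t(e)\in W_t$ and the *local syndrome* $\sigma_t(e)\in N_t$ from the leaves upward by
$$a_t+\sigma_t=G_te\quad\text{at leaves},\qquad a_t+\sigma_t=a_l+a_r\quad\text{at internal nodes}.\tag{5}$$
Then $G_te=a_t(e)+\sum_{\tau\preceq t}\sigma_\tau(e)$. By Lemma 4.2, the local syndromes are the components of $Ge$.

Now fix $s$, with components $\sigma_\tau$. The message of node $t$ is the table
$$M_t(a)=\Pr\Big[G_te=a+\sum_{\tau\preceq t}\sigma_\tau\Big],\qquad a\in W_t.$$
By Lemma 4.2, this event says that $a_t(e)=a$ and $\sigma_\tau(e)=\sigma_\tau$ for all $\tau\preceq t$. The bits below the two children are independent, so
$$M_t(a)=\sum_{\substack{a_l\in W_l,\ a_r\in W_r\\a_l+a_r=a+\sigma_t}}M_l(a_l)M_r(a_r),\qquad M_{\rm root}(0)=P(s).\tag{6}$$

### 4.2 Quantum circuit

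Return to a branch decomposition with rounded parameters. Every table entry then lies in $[2^{-Bn},1]$. We store $s$ as the list of its local syndromes, in fixed bases of the spaces $N_t$. The unitary $U$ has three steps.

1. Compute the tables $M_t$ from the leaves upward.
2. Proceed downward from $a_{\rm root}=0$. At an internal node holding $a_t$, prepare
$$\sum_{a_l+a_r=a_t+\sigma_t}\sqrt{K_t(a_l,a_r|a_t)}\;|a_l\rangle|a_r\rangle,\qquad K_t(a_l,a_r|a_t)=\frac{M_l(a_l)M_r(a_r)}{M_t(a_t)}.$$
Erase $a_t$, which is the $W_t$-component of $a_l+a_r$. At the leaf for bit $i$, compute $e_i$ from $e_ig_i=a_t+\sigma_t$ and erase $a_t$ using $e_i$.
3. Uncompute the tables, which depend only on $s$.

By (5), the assignments $(a_t)$ generated in step 2 correspond bijectively to the strings $e$ with $Ge=s$. The product of the factors $K_t$ telescopes to $\mu(e)/P(s)$. With exact arithmetic, $U$ therefore prepares $|\phi_s\rangle$.

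### 4.3 Discretization errors

Set $\delta=\epsilon/(4n^2)$. We use floating-point numbers with $O(L)$-bit mantissas and $O(\log(nB))$-bit exponents. The leaf tables are exact. Every term in (6) is positive, so each table can be computed from its children's tables within a factor $\exp(\pm\delta)$.

By induction, the logarithmic error of a table is at most $\delta$ times the number of internal nodes in its subtree. Let $\tilde K_t$ be obtained by exactly normalizing the products of the computed child tables over the allowed pairs. It is within a factor $\exp(\pm2n\delta)$ of $K_t$.

There are fewer than $n$ internal nodes. Replacing every $K_t$ by $\tilde K_t$ thus changes each amplitude by a factor within $\exp(\pm n^2\delta)$, and changes the state by at most $\exp(n^2\delta)-1\le\epsilon/2$.

We prepare the state for $\tilde K_t$ one qubit at a time. This takes at most $2w$ rotations per node, each governed by a ratio of partial sums of the products. With $O(L)$ digits, all rotations together have error at most $\epsilon/2$. This proves (4).

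### 4.4 Circuit complexity

An internal node computes the $|W_l||W_r|$ products, sums them according to the value of $a_l+a_r\in I_t$, and selects its table using $\sigma_t$. Each of its rotations requires two sums over the same products. The node therefore uses $|W_l||W_r|\operatorname{poly}(L)$ gates.

The remaining steps of Lemma 3.3 are also local. The syndrome is computed by (5), after which the intermediate values $a_t$ are uncomputed. Measuring the registers $\sigma_t$ in the $|\pm\rangle$ basis reveals the restriction of the functional $s\mapsto v\cdot s$ to each $N_t$. Its restrictions to $W_t$ and $N_t$ determine it on $I_t$, and hence on $W_l$ and $W_r$. One downward pass thus produces all codeword bits $v\cdot g_i$.

Since $|W_l||W_r|\le4^w$, and $|W_l||W_r|\le2^{w+1}$ if one child is a leaf, part 1 of the theorem follows. Nodes on the same level operate in parallel, so part 2 follows from the next lemma. It is a standard balancing statement (compare [27]), proved in Appendix A.

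**Lemma 4.3.** *A branch decomposition of width $w$ can be converted in polynomial time into one of width at most $2w$ and height $O(\log n)$.*

All bases and local linear maps are found by Gaussian elimination. This completes the proof of Theorem 4.1.

## 5 Optimal decoding on non-tree graphs

We now allow each block to be the cut-set code of an arbitrary graph.

**Theorem 5.1.** *Suppose $\mathcal C$ is given with a graph decomposition of width $w$. For all channel parameters, an $\epsilon$-optimal decoder can be constructed whose size and classical construction time are*

*(a) $\operatorname{poly}(n,2^w,1/\epsilon)$;*

*(b) $\operatorname{poly}(n,2^w,\log\frac1\epsilon)$, using Theorem 5.3 below, which is due to [6].*

*In particular, these bounds hold with $w=0$ for every cut-set code.*

Part (b) implies part (a). We prove (a) separately because its proof does not depend on the recent preprints [6, 7].

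### 5.1 From approximate counting to decoding

For $0\le j\le n$, let $P_j(s)=\Pr[\sum_{i\le j}e_ig_i=s]$. The following lemma holds for any code with rounded parameters. The counting accuracy it requires does not depend on $\epsilon$.

**Lemma 5.2.** *Suppose a randomized algorithm, given $(j,s)$, runs in time $t_{\rm count}$ and with probability at least $3/4$ returns $P_j(s)$ within a factor $\exp(\pm\frac1{8n})$. Then an $\epsilon$-optimal decoder can be constructed with size and construction time $\operatorname{poly}(n,B,t_{\rm count},\log\frac1\epsilon)$.*

*Proof.* Put $\delta=1/(8n)$. Take the median of $O(n+\log\frac1\epsilon)$ runs, and let the decoder draw the random string for these runs once, at the start. By a union bound over the $(n+1)2^k$ inputs, all estimates $\tilde P_j(s)$ are simultaneously accurate except with probability $\epsilon/2$. We condition on this event and construct $U$ satisfying (4) with error $\epsilon/2$. The estimates are now deterministic functions, and they vanish exactly when $P_j(s)$ does.

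*Proposal.* Generate $e_n,e_{n-1},\dots,e_1$ by successive rotations. With $s_j=s+\sum_{i>j}e_ig_i$, give the value $e_j=b$ probability proportional to
$$\mu_j(b)\,\tilde P_{j-1}(s_j+bg_j).$$
With exact counts, this would be the conditional distribution of $e_j$ given $Ge=s$ and $e_{j+1},\dots,e_n$. With the estimates, each conditional probability is correct within a factor $\exp(\pm2\delta)$.

We obtain a state $\sum_e\sqrt{q(e|s)}\,|e\rangle$ supported on $\{e:Ge=s\}$. The number $q(e|s)$ is efficiently computable and is within a factor $\exp(\pm2n\delta)$ of $\mu(e)/P(s)$.

*Correction.* Rotate a flag qubit so that it is $0$ with probability
$$\rho(s,e)=\frac23\,\frac{\mu(e)}{\tilde P_n(s)\,q(e|s)}\le\frac23\exp\big((2n+1)\delta\big)\le\frac23\exp(3/8)<1.$$
Call the resulting unitary $U_0$. The component with flag $0$ is exactly $\gamma_0|\phi_s\rangle$, where
$$\gamma_0=\sqrt{\frac{2P(s)}{3\tilde P_n(s)}}\in\big[\tfrac23,1\big].$$

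*Amplification.* We must amplify this component without introducing an $s$-dependent phase. Suppose $U_m$ uses $m+1$ flags and produces $\gamma_m|\phi_s\rangle$ in the component where all flags are zero. Let $U_m'$ also prepare a new flag in the state $\frac12|0\rangle+\frac{\sqrt3}2|1\rangle$, and define
$$U_{m+1}=-U_m'\,S_0\,U_m'^{\dagger}\,S_{\rm f}\,U_m'.$$
Here $S_{\rm f}$ negates the states with all flags zero, and $S_0$ negates the state in which $e$ and all flags are zero.

This is one round of amplitude amplification [28]. It maps the amplitude $\sin\vartheta=\gamma_m/2$ to $\sin3\vartheta$. Hence $\gamma_{m+1}=(3\gamma_m-\gamma_m^3)/2$ is again positive, and
$$1-\gamma_{m+1}=\tfrac12(1-\gamma_m)^2(2+\gamma_m)\le\tfrac32(1-\gamma_m)^2.$$
It follows that $\frac32(1-\gamma_m)\le2^{-2^m}$.

The squared distance from the desired state is $2(1-\gamma_m)$. Taking $m=\log_2\log_2(1/\epsilon)+O(1)$ makes the distance at most $\epsilon/4$, using $3^m=\operatorname{polylog}(1/\epsilon)$ calls to $U_0$ and its inverse. Implementing every rotation with error $\epsilon/(4(n+1)3^m)$ adds at most $\epsilon/4$. Lemma 3.3 completes the proof. $\square$

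### 5.2 Reduction to a single graph

The distribution $P_j$ is the syndrome distribution obtained by setting $p_i=0$ for $i>j$. It can therefore be computed from the leaf tables by (6). Expanding this recursion gives a sum of nonnegative terms, each containing one entry from each leaf.

It thus suffices to estimate the at most $n2^w$ leaf entries within a factor $\exp(\pm\frac1{8n^2})$. Medians make all these estimates accurate simultaneously with probability at least $3/4$. Nonzero entries are at least $2^{-Bn}$, so we may take the estimates to be dyadic rationals of polynomial length and evaluate (6) exactly in time $\operatorname{poly}(n,2^w,B)$.

A leaf entry has the form $\Pr[G_te=y]$ with $y\in V_t$. Find a string $e^0$ on the block with $G_te^0=y$, and put $T=\partial e^0$. The matrix $G_t$ has the same row space as the incidence matrix of the block's graph, and hence the same kernel. The entry therefore equals
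$$\sum_{F\subseteq E:\ \partial F=T}\ \prod_{i\in F}p_i\prod_{i\in E\setminus F}(1-p_i),\qquad E=E_t\cap\{1,\dots,j\}.\tag{7}$$
Both parts of Theorem 5.1 now reduce to estimating (7).

### 5.3 Decoding with perfect matchings

We use the following result, stated as in [7, Theorem 1.1].

**Theorem 5.3** (OpenAI [6]; simplified proof by Liu and Meng [7]). *There is a randomized algorithm that, given a finite simple graph and rationals $\delta,\eta\in(0,1)$, estimates its number of perfect matchings within a factor $1\pm\delta$ with probability at least $1-\eta$. Its worst-case running time is polynomial in the input length, $1/\delta$ and $\log(1/\eta)$.*

**Lemma 5.4.** *The sum (7), multiplied by $2^{B|E|}$, is the number of perfect matchings of a simple graph constructible in time $\operatorname{poly}(n,B)$.*

The proof uses classical gadgets and is given in Appendix B. Together with Section 5.2, these results give $t_{\rm count}=\operatorname{poly}(n,2^w,B)$. Since $B=O(\log(n/\epsilon))$, Lemma 5.2 proves Theorem 5.1(b).

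### 5.4 Decoding with weak auxiliary channels

For part (a), we enlarge the code. In each block's graph, choose a root in every connected component, and join every other vertex to its root by a new edge. The column of a new edge is the sum of the columns along a path between its endpoints.

Each enlarged block is the cut-set code of its enlarged graph. No space $V_t$ changes, so neither does the width. There are $m\le n$ new edges, and we number them before all the old ones.

The receiver appends a qubit $|0\rangle$ for each new edge. This is exactly the output of a channel with parameter $0$, and it leaves $P$ and $Q$ unchanged. Choose a power of two $\kappa$ with
$$\frac{\epsilon^2}{64n}<\kappa\le\frac{\epsilon^2}{32n}.$$
By Lemma 3.2, it suffices to construct an $(\epsilon/2)$-optimal decoder for the enlarged code with parameter $\kappa$ on the new edges. We apply Sections 5.1 and 5.2 to this code.

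If $j\le m$, the edges in (7) form a forest. At most one set $F$ contributes, and it can be found directly.

If $j>m$, all new edges are present. Let $Y$ be the block's vertex set, $Y_0$ its roots, and $E'$ the old edges present. Once $F\subseteq E'$ is chosen, the new edge at a vertex outside $Y_0$ must be selected exactly when that vertex lies in $\partial F+T$. The parities at the roots are then automatically correct, since $T$ and every boundary meet each component in an even number of vertices.

Put $z_i=p_i/(1-p_i)\le1$ and $\zeta=\kappa/(1-\kappa)\le1$. Then (7) equals $(1-\kappa)^{|Y\setminus Y_0|}\prod_{i\in E'}(1-p_i)$ times
$$Z=\sum_{F\subseteq E'}\zeta^{|(\partial F+T)\setminus Y_0|}\prod_{i\in F}z_i.\tag{8}$$

**Lemma 5.5.** *For every graph, all vertex sets $T,Y_0$ and all rationals $z_i,\zeta\in(0,1]$, the sum (8) can be estimated within a factor $\exp(\pm\delta)$, with probability at least $3/4$, in time polynomial in the input length, $1/\zeta$ and $1/\delta$.*

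We defer the proof to Appendix C. Since $1/\zeta=O(n/\epsilon^2)$, we obtain $t_{\rm count}=\operatorname{poly}(n,2^w,1/\epsilon)$. This proves Theorem 5.1(a).

## 6 Limits of efficient decoding

The next theorem assumes only a nearly optimal average success probability, which is weaker than $\epsilon$-optimality.

**Theorem 6.1.** *Fix a common channel parameter $p\in(0,\frac12)$, and consider either*

1. *the codes given by a generator matrix with at most three ones per column, or*
2. *the cycle codes of graphs.*

*Suppose that, for every code in the class, a decoding circuit with average block success probability within $\epsilon$ of the optimum can be constructed in time $\operatorname{poly}(n,\log\frac1\epsilon)$. Then $\mathsf{NP}\subseteq\mathsf{BQP}$.*

For a word $y$, let $y^{(\ell)}$ be obtained by repeating each coordinate $\ell$ times. We use the same notation for codes, and put $z=p/(1-p)<1$.

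**Lemma 6.2.** *Let $\mathcal K\subseteq\mathbb F_2^m$ be a linear code, $y\in\mathbb F_2^m$ and $\eta\in(0,1)$. Choose $\ell\ge3$ with $2^mz^\ell\le\eta^2$, and put $n=\ell m$ and $\mathcal C=(\mathcal K^{(\ell)})^\perp$. Suppose a decoder for $\mathcal C$ has success probability within $\epsilon=\eta^2(p/2)^n$ of the optimum. Then one coherent run of the decoder and one of its inverse suffice to sample a uniformly random minimum-weight word of $y+\mathcal K$, up to total variation distance $4\eta$.*

*Proof.* Let $G$ generate $\mathcal C$, and put $c=Gy^{(\ell)}$. By Lemma 3.1 with $A$ the identity, the gap to the optimum is
$$2^{-k}\sum_{c',s}\sqrt{P(s)P(s+c')}\,\big(1-\operatorname{Re}\langle\phi_{s+c'}|R_{c'}|\phi_s\rangle\big).$$
Every term is nonnegative, and $P(s)\ge p^n$ for all $s$. The term with $s=0$ and $c'=c$ gives
$$\operatorname{Re}\langle\phi_c|R_c|\phi_0\rangle\ge1-\epsilon2^kp^{-n}\ge1-\eta^2.$$

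Defer the decoder's measurements to obtain a unitary $D$ that writes its message estimate $v$ into a register. Let $Z^c$ apply the phase $(-1)^{c\cdot v}$. Compressing $D^\dagger Z^cD$ to the zero state of the ancillas gives $R_c$. Therefore
$$\big\|D^\dagger Z^cD|\phi_0\rangle|0\rangle-|\phi_c\rangle|0\rangle\big\|\le\sqrt2\,\eta.$$

Moreover,
$$|\langle0^n|\phi_0\rangle|^2=\Big(\sum_{x\in\mathcal K}z^{\ell|x|}\Big)^{-1}\ge1-\eta^2,$$
so starting from $|0^n\rangle$ in place of $|\phi_0\rangle$ costs at most $\eta$ in trace distance.

Finally, measuring $|\phi_c\rangle$ returns $x^{(\ell)}$, with $x\in y+\mathcal K$, with probability proportional to $z^{\ell|x|}$. The words of nonminimal weight have total probability at most $2^mz^\ell\le\eta^2$. The three errors sum to less than $4\eta$. $\square$

*Proof of Theorem 6.1.* Take $\eta=1/16$. Then $\ell=O(m)$ and $\log(1/\epsilon)=O(m^2)$, so the sampler runs in polynomial time whenever $\mathcal C$ lies in the class.

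For class 1, we use exact cover by 3-sets, following [29]. Let $H$ be the incidence matrix of $3q$ points and $m$ triples, and let $\mathcal K=\ker H$. Solve $Hy=(1,\dots,1)^T$, rejecting if there is no solution. An exact cover exists precisely when the minimum weight in $y+\mathcal K$ is $q$.

The code $\mathcal K^{(\ell)}$ is defined by the rows of $H$ together with checks equating consecutive copies of each coordinate. Let the three rows that involve a given triple use three different copies of it. Every coordinate then occurs in at most three checks. These checks generate $\mathcal C$, and deleting redundant rows preserves the bound.

For class 2, let $\mathcal K$ be the cut-set code of a graph with $m$ edges, and let $y$ be the all-one word. The minimum weight in $y+\mathcal K$ is $m$ minus the size of a maximum cut. Here $\mathcal C$ is the cycle code of the graph in which each edge is replaced by $\ell$ parallel edges. $\square$

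The lemma also explains the appearance of perfect matchings in Section 5.3. Let $\mathcal K$ be the cycle code of a graph, and let $y$ be a perfect matching. The lightest words of $y+\mathcal K$ are exactly the perfect matchings, and $\mathcal C$ is the cut-set code of a subdivision of the graph. Any proof of Theorem 5.1(b) therefore yields a polynomial-time quantum sampler for perfect matchings in general graphs.

## 7 Future directions

Theorem 6.1 uses exponentially small errors. It leaves open whether all cycle codes have $\epsilon$-optimal decoders of size $\operatorname{poly}(n,1/\epsilon)$.

We have not optimized the polynomials in Theorem 5.1, and the resulting circuits are far from practical. A quantum walk based on the chain in Appendix C might replace the counting step.

Finally, a cut-set code has minimum distance at most $2n/k$, because the edges at any vertex form a codeword. These codes therefore cannot combine constant rate with growing distance. It would be interesting to find an asymptotically good family whose PGM can be implemented efficiently at every channel parameter.

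## A Proof of Lemma 4.3

Call a set *full* if it equals some $E_t$, and *notched* if it equals $E_t\setminus E_\tau$ for a proper descendant $\tau$ of $t$. The function $\lambda$ is nonnegative, submodular and invariant under complementation. Hence $\lambda(J\setminus J')\le\lambda(J)+\lambda(J')$, and sets of both kinds have $\lambda\le2w$. We split $\{1,\dots,n\}$ recursively using only such sets.

Consider a full set $E_t$ of size $m\ge2$. Descend into the larger child until first reaching a node $\tau$ with $|E_\tau|\le2m/3$. Then $|E_\tau|>m/3$. Split $E_t$ into $E_\tau$ and $E_t\setminus E_\tau$, both of size at most $2m/3$.

Now consider a notched set of size $m$, and let $t=t_0,\dots,t_h=\tau$ be its path. The set is the disjoint union of the full sets $E_{t_j}\setminus E_{t_{j+1}}$. Choose a weighted median $j$, so that $E_t\setminus E_{t_j}$ and $E_{t_{j+1}}\setminus E_\tau$ both have size at most $m/2$. Split off these two sets in turn, omitting any that is empty. The intermediate set $E_{t_j}\setminus E_\tau$ is notched. What remains is full, and we split it as above unless it is a singleton.

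Within three levels, every piece is a singleton or has shrunk by a factor of at least $3/2$. The height is therefore $O(\log n)$. $\square$

## B Proof of Lemma 5.4

Put $\alpha_i=2^Bp_i$ and $\beta_i=2^B(1-p_i)$. These are positive integers. If an isolated vertex lies in $T$, the sum is zero and we return a one-vertex graph. Otherwise we discard all isolated vertices.

**Vertices.** We use Fisher's triangles [30]. Replace a vertex of degree $d$ by $d$ triangles, each with a left corner, a right corner and a port. Assign one port to each incident edge. Join the right corner of triangle $j$ to the left corner of triangle $j+1$.

In a perfect matching, an odd number of corners of each triangle are matched outside it, and each such choice has exactly one completion inside. Let $y_j$ and $c_j$ indicate that the $j$th port and right corner, respectively, are matched outside their triangle. With $c_0=0$, the constraints are
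$$c_{j-1}+y_j+c_j=1\pmod2.$$
They determine all $c_j$ and give $c_d=d+\sum_jy_j$ modulo $2$.

As it stands, the gadget forces $c_d=0$. Attaching a pendant vertex to the last right corner forces $c_d=1$ instead. We choose the option that makes $\sum_jy_j$ odd exactly when the original vertex lies in $T$.

**Edges.** Join the two ports of edge $i$ by a three-edge path with weights $\alpha_i,\beta_i,1$. A perfect matching uses either both outer edges, which represents $i\in F$, or the middle edge. The total weight of perfect matchings is thus $2^{B|E|}$ times (7).

**Weights.** We remove the weights by path counting, in the manner of [31]. For an edge $\{x,y\}$ of weight $N$, take a directed acyclic graph of size $O(1+\log N)$ with exactly $N$ paths from the source $x$ to the sink $y$. For example, start a chain of diamonds at $x$, so that $2^j$ paths reach its $j$th junction. Connect that junction to $y$ whenever digit $j$ of $N$ is one.

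Split each inner vertex $\nu$ into adjacent vertices $\nu^-,\nu^+$. Replace each arc $(\nu,\nu')$ by the edge $\{\nu^+,\nu'^-\}$, where $x^+=x$ and $y^-=y$.

Consider the matchings of this gadget that cover all inner vertices. By acyclicity, exactly one covers neither terminal, and those covering both correspond to the $N$ paths. By parity, none covers just one terminal. The gadget therefore replaces the weighted edge exactly. The final graph is simple and has $O(nB)$ vertices. $\square$

## C Proof of Lemma 5.5

We follow the canonical-path argument of [21], allowing an arbitrary set $T$. Let $m=|E'|$, which we may assume positive. Let $\pi(F)$ be the term of (8) indexed by $F$, divided by $Z$.

**The chain.** With probability $\frac12$, do nothing. Otherwise choose an edge uniformly and flip it with the Metropolis acceptance probability. The stationary flow along a transition $X\to X'$ is $\min\{\pi(X),\pi(X')\}/(2m)$.

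We use the following bound [32]. Suppose that, in a lazy reversible chain, each ordered pair $(F,F')$ is joined by a path of length at most $m$. Suppose also that the sum of $\pi(F)\pi(F')$ over the paths using any transition is at most $\varrho$ times its stationary flow. Then the chain started at $F$ is within total variation distance $\eta$ of $\pi$ after $\varrho m\ln\frac1{\pi(F)\eta}$ steps.

**Canonical paths.** For every $D\subseteq E'$, fix a decomposition into edge-disjoint paths and cycles in which the path endpoints are the vertices of $\partial D$, each occurring once. Order the edges of $D$ by traversing these paths and cycles one after another. To go from $F$ to $F'$, flip the edges of $D=F+F'$ in this order.

Let $X$ be a state along the way, and put $\bar X=X+D$. Each edge occurs as often in the pair $(X,\bar X)$ as in $(F,F')$, so the products of edge weights agree.

Call a vertex *violated* by an edge set $F$ if it lies in $\partial F+T$. A vertex in $\partial D$ is violated by exactly one of $F,F'$ and by exactly one of $X,\bar X$. A vertex outside $\partial D$ has the same status in all four sets unless it lies in $\partial(X+F)$. There are at most two such vertices, namely the ends of the partly flipped path or cycle. Each changes the exponent of $\zeta$ by at most two. Consequently,
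$$\pi(F)\pi(F')\le\zeta^{-4}\pi(X)\pi(\bar X).\tag{9}$$

Fix a directed transition, and let $X$ be its endpoint of smaller probability. Among the pairs whose path uses this transition, $\bar X$ determines $(F,F')$. Indeed, it determines $D$ and its ordering, and the edge of the transition then shows which edges have already been flipped.

Summing (9) over these pairs gives at most $\zeta^{-4}\pi(X)$, so we may take $\varrho=2m\zeta^{-4}$. Since $\pi(\varnothing)\ge2^{-m}\zeta^{|Y|}$, the chain started at $\varnothing$ is within distance $\eta$ of $\pi$ after
$$O\Big(m^2\zeta^{-4}\big(m+|Y|\log\tfrac1\zeta+\log\tfrac1\eta\big)\Big)$$
steps.

**Counting.** Let $Z_h$ and $\pi_h$ be the sum and the distribution obtained by retaining only the first $h$ edges. Then $Z_0=\zeta^{|T\setminus Y_0|}$ and $Z_m=Z$. Since $z_h\le1$, deleting edge $h$ from a set multiplies its weight by at least $\zeta^2$. Hence
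$$\frac{Z_{h-1}}{Z_h}=\Pr_{F\sim\pi_h}[h\notin F]\ge\frac{\zeta^2}2.$$

We may assume $\delta\le1$. By the mixing bound and Hoeffding's inequality, polynomially many independent runs estimate all $m$ ratios to additive error $\delta\zeta^2/(4m)$, with probability at least $3/4$. Each ratio is then correct within a factor $\exp(\pm\delta/m)$. Dividing $Z_0$ by their product gives the required estimate. $\square$

## References

[1] J. M. Renes, *Belief propagation decoding of quantum channels by passing quantum messages*, New J. Phys. 19, 072001 (2017).

[2] N. Rengaswamy, K. P. Seshadreesan, S. Guha and H. D. Pfister, *Belief propagation with quantum messages for quantum-enhanced classical communications*, npj Quantum Inf. 7, 97 (2021).

[3] C. Piveteau and J. M. Renes, *Quantum message-passing algorithm for optimal and efficient decoding*, Quantum 6, 784 (2022).

[4] C. Piveteau and J. M. Renes, *Efficient and optimal quantum state discrimination via quantum belief propagation*, arXiv:2509.19441.

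[5] T. Etzion, A. Trachtenberg and A. Vardy, *Which codes have cycle-free Tanner graphs?*, IEEE Trans. Inf. Theory 45 (1999).

[6] OpenAI, *A fully polynomial randomized approximation scheme for perfect matchings in general graphs*, preprint, github.com/openai/math (September 2026).

[7] C. Liu and B. Meng, *A simplified proof of the FPRAS for counting perfect matchings*, arXiv:2610.26803.

[8] J. Bruck and M. Naor, *The hardness of decoding linear codes with preprocessing*, IEEE Trans. Inf. Theory 36 (1990).

[9] S. C. Ntafos and S. L. Hakimi, *On the complexity of some coding problems*, IEEE Trans. Inf. Theory 27 (1981).

[10] Y. C. Eldar and G. D. Forney, *On quantum detection and the square-root measurement*, IEEE Trans. Inf. Theory 47 (2001).

[11] N. Rengaswamy and H. D. Pfister, *A semiclassical proof of duality between the classical BSC and the quantum PSC*, arXiv:2103.09225.

[12] A. Chailloux and J.-P. Tillich, *The quantum decoding problem*, arXiv:2310.20651.

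[13] D. Bacon, A. M. Childs and W. van Dam, *From optimal measurement to efficient quantum algorithms for the hidden subgroup problem over semidirect product groups*, FOCS (2005).

[14] T. Debris-Alazard, M. Remaud and J.-P. Tillich, *Quantum reduction of finding short code vectors to the decoding problem*, arXiv:2106.02747.

[15] L. Grover and T. Rudolph, *Creating superpositions that correspond to efficiently integrable probability distributions*, arXiv:quant-ph/0208112.

[16] D. Aharonov and A. Ta-Shma, *Adiabatic quantum state generation and statistical zero knowledge*, STOC (2003).

[17] M. Jerrum, L. G. Valiant and V. V. Vazirani, *Random generation of combinatorial structures from a uniform distribution*, Theor. Comput. Sci. 43 (1986).

[18] M. Ozols, M. Roetteler and J. Roland, *Quantum rejection sampling*, ITCS (2012).

[19] G. D. Forney, *Codes on graphs: normal realizations*, IEEE Trans. Inf. Theory 47 (2001).

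[20] N. Kashyap, *On minimal tree realizations of linear codes*, IEEE Trans. Inf. Theory 55 (2009).

[21] M. Jerrum and A. Sinclair, *Polynomial-time approximation algorithms for the Ising model*, SIAM J. Comput. 22 (1993).

[22] C. McQuillan, *Approximating Holant problems by winding*, arXiv:1301.2880.

[23] Z. Tobias, N. P. Breuckmann and B. Placke, *Optimal decoding with the worm*, arXiv:2603.05428.

[24] A. Mandal and H. D. Pfister, *Belief propagation with quantum messages for symmetric q-ary pure-state channels*, arXiv:2601.21330; *Quantum message passing for factor graphs over finite abelian groups*, arXiv:2604.12186.

[25] A. Mandal, C. Piveteau, J. M. Renes and H. D. Pfister, *Quantum message passing convergence and vanishing block-error probability for random LDPC codes*, arXiv:2609.05857.

[26] I. V. Hicks and N. B. McMurray, *The branchwidth of graphs and their cycle matroids*, J. Combin. Theory Ser. B 97 (2007).

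[27] B. Courcelle and M. M. Kanté, *Graph operations characterizing rank-width and balanced graph expressions*, WG (2007).

[28] G. Brassard, P. Høyer, M. Mosca and A. Tapp, *Quantum amplitude amplification and estimation*, Contemp. Math. 305 (2002).

[29] E. R. Berlekamp, R. J. McEliece and H. C. A. van Tilborg, *On the inherent intractability of certain coding problems*, IEEE Trans. Inf. Theory 24 (1978).

[30] M. E. Fisher, *On the dimer solution of planar Ising models*, J. Math. Phys. 7 (1966).

[31] L. G. Valiant, *The complexity of computing the permanent*, Theor. Comput. Sci. 8 (1979).

[32] A. Sinclair, *Improved bounds for mixing rates of Markov chains and multicommodity flow*, Combin. Probab. Comput. 1 (1992).
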